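\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Multi-tenant Model Selection without a Kernel:\\
Square-Root Regret for Low-Rank Workloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-tenant model selection, $n$ tenants share one device, and each looks for her best model in a catalogue of $K$ models. The regret bounds of \texttt{ease.ml} assume a known kernel over the models, whereas a provider has to learn that kernel from the tenants it serves. We show that the provider can start with no kernel, and pay for $n+K$ unknowns instead of $nK$.

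Suppose that the tenant--model quality matrix has bounded entries and rank at most a known $r$. Tenants are served in round-robin order, or arrive independently from any unknown distribution. We give an algorithm whose $T$ training runs have total expected regret $\tilde O(\sqrt{(r^2n+r^3K)T})$. It needs no incoherence, conditioning or clustering assumption, and every tenant may have her own menu of models. The bound is optimal up to a factor of $r$ and logarithms. It answers the open question of whether low-rank contextual bandits admit regret $\tilde O(\sqrt{\mathrm{poly}(r)(n+K)T})$. It also holds for an arbitrary unknown bounded kernel, with a known bound on the information gain in place of $r$. The result is statistical: the algorithm uses exponential computation in the worst case.
\end{abstract}

\section{Introduction}

A machine learning service sees the same models trained on many data sets, so what it learns from one tenant should help the others. Li, Zhong, Liu, Wu and Zhang~\cite{easeml} built \texttt{ease.ml} on this idea and formulated its scheduling problem as \emph{multi-tenant model selection}. Their schedulers run GP-UCB~\cite{srinivas} for each tenant. Up to logarithms and cost factors, their regret bounds are $n\sqrt{\gamma nT}$, where $\gamma$ is the information gain of the kernel. The leading $n$ appears because every tenant is charged in every round.

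\paragraph*{Motivating Example}
The experiments in~\cite{easeml} compute the kernel from earlier tenants on whom every model has been evaluated. A new service has no such logs. It starts from an empty $n\times K$ table, and each entry it examines is a training run that some tenant pays for. \emph{Can the provider learn how the models are related, while serving its tenants, at a regret comparable to that of knowing the kernel?}

\smallskip\noindent
{\bf Failed Approach 1.} The provider could treat the tenants separately. Each then faces an unstructured $K$-armed bandit, and the runs have total regret of order $\sqrt{nKT}$ even when the table has rank one.

\smallskip\noindent
{\bf Failed Approach 2.} The provider could estimate the table first and optimize afterwards. Accuracy $\epsilon$ then takes order $\epsilon^{-2}$ runs of models that may be poor, which leads to the usual $T^{2/3}$ regret. To reach $\sqrt T$, accurate measurements must be confined to models that are nearly best for the tenant who runs them.

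\paragraph*{Challenges}
Discarding poor models creates two difficulties.

\noindent
{\bf (Irregular Menus)} Different tenants discard different models. The surviving pairs form a bipartite graph that the provider does not control. It need not contain even a $2\times2$ block, so completion formulas based on a fully observed submatrix do not apply.

\noindent
{\bf (Rare Errors)} A low-rank fit to random surviving pairs is accurate on average. But one wrong entry in each row is enough to discard every tenant's best model. We need most rows to be accurate on \emph{all} their surviving entries.

\paragraph*{Summary of Technical Contributions}
Throughout, the algorithm knows $T$ and an upper bound $r$ on the rank, and qualities are bounded. We write $D=r^2n+r^3K$, and $\tilde O$ hides a fixed power of a logarithm.

\noindent
{\bf C1. (Estimation on Arbitrary Menus)} Let any set of pairs be given. Using only those pairs, and $\tilde O((r^2+r^3K/j)/\alpha^2)$ runs per tenant, we estimate all of them within $\alpha$ for all but $j$ tenants, with high probability (Theorem~\ref{thm:complete}).

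\noindent
{\bf C2. (Square-Root Regret)} Under round robin, or independent arrivals from any distribution, the runs have total expected regret $\tilde O(\sqrt{DT})$. Under round robin with bounded costs, the multi-tenant regret of~\cite{easeml} is $\tilde O(n\sqrt{DT})$ (Theorem~\ref{thm:regret}). No scheduler improves on this by more than a factor $\tilde O(r)$ (Theorem~\ref{thm:lower}).

The case of independent arrivals is the low-rank contextual bandit. Jedra et al.~\cite{jedra} state as open whether it admits regret $\tilde O(\sqrt{\mathrm{poly}(r)(n+K)T})$. To our knowledge, the best earlier $\sqrt T$ bound for general rank is theirs. It grows as $(n+K)^{3/4}\sqrt T$ and assumes an incoherent, well-conditioned matrix.

\noindent
{\bf C3. (Unknown Kernels)} The same bounds hold, with $r$ of the order of the information gain, when the quality vectors lie in the unit ball of an unknown bounded kernel. They also hold when each vector is a draw from the centered Gaussian process with that kernel, with arbitrary dependence between tenants (Corollary~\ref{cor:kernel}).

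\paragraph*{Limitations and Future Work}
One step of the algorithm is an exhaustive search, and we do not determine the optimal power of $r$. Section~\ref{sec:limits} discusses both points.

\paragraph*{Overview}
Section~\ref{sec:model} gives the model. Section~\ref{sec:estimation} solves the estimation problem, and Section~\ref{sec:selection} applies the solution to model selection. Section~\ref{sec:related} reviews earlier work. The theorems are proved in the appendix.

\section{System Model}\label{sec:model}

Tenant $i\in[n]$ has a known nonempty \emph{menu} $\mathcal K_i\subseteq[K]$. Let $E=\{(i,k):k\in\mathcal K_i\}$. Each pair in $E$ has an unknown quality $X_{ik}$. A \emph{run} of the pair returns $X_{ik}$ plus noise. The noise is independent across runs, centered and $1$-sub-Gaussian, and its law depends only on the pair.

\paragraph*{Assumption A$(r,\zeta)$}
\emph{There are vectors $u_i,v_k\in[-1,1]^r$ such that $|X_{ik}|\le1$ and $|X_{ik}-\ip{u_i}{v_k}|\le\zeta$ for all $(i,k)\in E$.}

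\smallskip
The algorithm knows $r\ge1$ and $\zeta\ge0$, but none of the vectors. Every matrix in $[-1,1]^{n\times K}$ of rank at most $r$ satisfies A$(r,0)$. Indeed, take a row basis of maximum volume, as in~\cite{ak}. By Cramer's rule, each row has coefficients $u_i$ in $[-1,1]$ in this basis. Let $v_k$ list the basis rows' entries in column $k$, and pad with zeros.

\section{Multi-tenant Quality Estimation}\label{sec:estimation}

\subsection{Problem Formulation}

We are given a set $F\subseteq E$, an accuracy $\alpha\in(0,1]$ and a real number $j>0$. We may run only pairs of $F$, and we must output estimates $\hat X$ on $F$. Tenant $i$ is \emph{spoiled} if $|\hat X_{ik}-X_{ik}|>\alpha$ for some $(i,k)\in F$. The goal is to spoil at most $j$ tenants. Runs are requested in \emph{batches}, each of which may depend on the results of earlier ones.

Let $L$ be an integer of logarithmic size, specified in Theorem~\ref{thm:complete}. Put
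\[
\sigma=\frac{\alpha}{46},\quad \tau=15\sigma,\quad \beta=\frac1{34L},\quad \kappa=2L^2,\quad
Q=\Big\lceil\frac{9\kappa^2r^2}{\beta^3}\Big\rceil,\quad S=\Big\lceil\frac{24\kappa r}{\beta}\Big\rceil .
\]
Note that $L\le S\le Q$. Let $\Gamma$ be the set of points of $[-1,1]^r$ whose coordinates are integer multiples of $\sigma/(r\sqrt Q)$.

A \emph{reading} of a pair is the average of $\lceil 2L/\sigma^2\rceil$ fresh runs. Each pair $e$ also has one \emph{reference reading} $y^\circ_e$, which is taken when first needed and then stored. A \emph{partial predictor} $P$ either abstains on a pair $e$ or outputs a number $P_e$. It \emph{errs} on $e$ if it outputs a number with $|P_e-y_e^\circ|>\tau$.

A \emph{piece} is a set $H$ of $M\ge1$ pairs, contained in a block of $n'$ tenants and $K'$ models, such that each tenant is in at most $\kappa M/n'$ pairs and each model is in at most $\kappa M/K'$ pairs.

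\subsection{A Predictor That May Abstain}\label{sec:learn}

\paragraph*{Intuition}
Fix a piece $H$ and a distribution $\nu$ on it, which may be concentrated on a few troublesome pairs. We want a predictor that seldom abstains under the uniform distribution and seldom errs under $\nu$.

We draw a few \emph{anchor} models from $\nu$ and guess their vectors. Each tenant then estimates $u_i$ from the anchors on her menu. Whether her estimate is reliable for a model $k$ depends on $v_k$, which we have not guessed. However, for most $k$ under $\nu$, the estimates of a few random \emph{helper} tenants are all reliable for $k$. If the uncertainty of tenant $i$ is dominated in every direction by the helpers' combined uncertainty, then her estimate is reliable too. This comparison does not involve $v_k$. So the only unknowns are the anchors' vectors, and these are few enough to be selected with a small sample from $\nu$.

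\paragraph*{The Procedure \textsc{Learn}$(H,\nu)$}
Put
\[
q=\min\Big\{1,\frac{4rK'}{\beta M}\Big\},\qquad m=\Big\lceil\frac{8r^2n'K'}{\beta^2M}\Big\rceil .
\]
A \emph{trial} collects data in two steps.
\begin{enumerate}
\item Draw $m$ independent pairs from $\nu$. Their models $k_1,\dots,k_m$, with repetitions, are the anchors. Let $N_i=\{a:(i,k_a)\in H\}$, and call tenant $i$ \emph{crowded} if $|N_i|>Q$. For each uncrowded $i$ and each $a\in N_i$, take a fresh reading $y_{ia}$ of $(i,k_a)$.
\item Make each pair of $H$ with an uncrowded tenant a \emph{helper}, independently with probability $q$. Let $I_k$ be the set of tenants $i$ for which $(i,k)$ is a helper. For each helper, let $\bar y_{ik}$ be the average of $S$ fresh readings.
\end{enumerate}
A \emph{guess} is a tuple $(g_1,\dots,g_m)\in\Gamma^m$. Given a trial and a guess, define for uncrowded tenants $i$ and for models $k$
\begin{gather*}
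V_i=\frac{\sigma^2}{r}I+\sum_{a\in N_i}g_ag_a^\top,\qquad
\hat u_i=V_i^{-1}\sum_{a\in N_i}g_ay_{ia},\\
W_i=\begin{pmatrix}V_i^{-1}&0\\0&\hat u_i\hat u_i^\top/\sigma^2\end{pmatrix},\qquad
G_k=\frac1rI+\sum_{i\in I_k}W_i .
\end{gather*}
Let $\hat v_k$ minimize
\[
J_k(v)=\frac{\|v\|^2}r+\frac1{\sigma^2}\sum_{i\in I_k}\big(\bar y_{ik}-\ip{\hat u_i}{v}\big)^2 .
\]
The associated predictor outputs $\bar y_{ik}$ on helpers. On any other pair it outputs $\ip{\hat u_i}{\hat v_k}$ if $i$ is uncrowded and
\begin{equation}\label{eq:test}
\tr(G_k^{-1}W_i)\le1,
\end{equation}
and it abstains otherwise. The data of a trial do not depend on the guess.

\textsc{Learn} performs $L$ independent trials and forms the predictor of every trial and every guess. It keeps those that abstain on at most $5\beta M$ pairs. It then draws $\Theta(mrL/\beta^2)$ further pairs from $\nu$, and returns a kept predictor with the fewest errors on them. Let $z$ be the total number of draws from $\nu$, so that
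\begin{equation}\label{eq:z}
L\le z\le L^{O(1)}\,r^3n'K'/M .
\end{equation}

\subsection{From Partial Predictors to Complete Rows}

Algorithm~\ref{alg:complete} first learns estimates that are right on most of a piece. It then samples their mistakes and learns a second predictor that gives those mistakes half of the weight. It withdraws every estimate that the second predictor does not confirm. Each repetition removes at least half of the remaining mistakes and few of the correct estimates. Withdrawn pairs are treated again in a later piece.

\begin{algorithm}[t]
\caption{\textsc{Complete}$(F,\alpha,j)$}\label{alg:complete}
\begin{algorithmic}[1]
\STATE $j_0\leftarrow j/(2L^3)$
\WHILE{$F\ne\emptyset$}
\STATE Choose a piece $H\subseteq F$ with $M\ge|F|/L^2$ pairs.
\IF{$n'\le j_0$}
\STATE $A\leftarrow H$; set $\hat X=0$ on $A$.
\ELSE
\STATE $P\leftarrow\textsc{Learn}(H,\mathrm{Unif}(H))$
\STATE $A\leftarrow$ the pairs on which $P$ does not abstain; set $\hat X=P$ on $A$.
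\FOR{at most $L-1$ iterations}
\STATE Draw $\lceil2zM/j_0\rceil$ independent uniform pairs of $H$ and get their reference readings.
\STATE Leave the \textbf{for} loop if fewer than $z$ draws lie in $Y=\{e\in A:|\hat X_e-y^\circ_e|>3\tau\}$.
\STATE $P\leftarrow\textsc{Learn}(H,\frac12\mathrm{Unif}(H)+\frac12\mathrm{Unif}(Y))$
\STATE Delete from $A$ each $e$ on which $P$ abstains or $|P_e-\hat X_e|>2\tau$.
\ENDFOR
\ENDIF
\STATE Make $\hat X$ final on $A$, and set $F\leftarrow F\setminus A$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The set $Y$ is never computed. Line 12 obtains its samples by mixing, with fair coins, the first $z$ draws that fell in $Y$ and $z$ new uniform draws. The algorithm stops with arbitrary estimates if \textsc{Learn} keeps no predictor, or if it is about to exceed the limits stated next.

\paragraph*{Theoretical Analysis}

\begin{theorem}\label{thm:complete}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, let $L\ge C\log(2nKr/(\alpha\delta))$, and assume A$(r,\zeta)$ with $\zeta\le\alpha/(rL^C)$. For every $F\subseteq E$, Algorithm~\ref{alg:complete} runs only pairs of $F$ and uses at most $L^C$ batches. Each batch requests at most
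\[
\frac{L^C}{\alpha^2}\Big(r^2+\frac{r^3K}{j}\Big)
\]
runs from each tenant. With probability at least $1-\delta$, at most $j$ tenants are spoiled.
\end{theorem}

For example, let $n\ge K$ and $\zeta=0$. Then $\tilde O(r^3/\alpha^2)$ runs per tenant estimate the entire menus of $99\%$ of the tenants, whatever the menus are.

\section{Multi-tenant Model Selection}\label{sec:selection}

\subsection{Problem Formulation}

In round $t$, one tenant $i_t$ runs one model $a_t\in\mathcal K_{i_t}$. The \emph{gap} of a pair is $\Delta_{ik}=\max_{l\in\mathcal K_i}X_{il}-X_{ik}$. The total regret of the runs is
\[
\Reg_T=\sum_{t=1}^T\Delta_{i_ta_t}.
\]
The \emph{multi-tenant regret} of~\cite{easeml} also charges tenants while they wait:
\[
R_T=\sum_{t=1}^TC_t\sum_{i=1}^n\Delta_i(t).
\]
Here $C_t\in[0,c^*]$ is the cost of the run in round $t$. The term $\Delta_i(t)$ is the gap of the last model that tenant $i$ has run by round $t$, or her largest gap if she has run none. An upper bound on $R_T$ also bounds the variant that charges each tenant for her best model so far.

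\subsection{Shared Elimination}

In this section $L=\lceil C'\log(2nKrT)\rceil$ for a large absolute constant $C'$. With $C$ from Theorem~\ref{thm:complete}, put
\[
D=r^2n+r^3K,\qquad \epsilon=\max\big\{\sqrt{D/T},\;rL^C\zeta\big\}.
\]

\paragraph*{Intuition}
Algorithm~\ref{alg:elim} shrinks the menus at successively finer accuracies. A tenant first spoiled at accuracy $\alpha$ may lose her best model, but all her remaining models already have gap $O(\alpha)$. We can therefore afford to spoil a fraction $\epsilon/\alpha$ of the tenants at that accuracy.

\begin{algorithm}[t]
\caption{Shared elimination}\label{alg:elim}
\begin{algorithmic}[1]
\STATE $F_1\leftarrow E$
\FOR{$s=1,\dots,s^*=\lfloor\log_2(1/\epsilon)\rfloor$}
\STATE $\alpha_s\leftarrow2^{-s}$, \quad $j_s\leftarrow\epsilon n/\alpha_s$
\STATE $\hat X\leftarrow\textsc{Complete}(F_s,\alpha_s,j_s)$. On her turn, a tenant performs a pending run of the current batch. If she has none, she runs any of her pairs in $F_s$.
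\STATE $F_{s+1}\leftarrow\{(i,k)\in F_s:\hat X_{ik}\ge\max_{l:(i,l)\in F_s}\hat X_{il}-2\alpha_s\}$
\ENDFOR
\STATE In the remaining rounds, each tenant runs any of her surviving pairs.
\end{algorithmic}
\end{algorithm}

For independent arrivals, we group the tenants by their observed frequencies and run one copy of the algorithm per group. The proof gives the details.

\paragraph*{Theoretical Analysis}

\begin{theorem}\label{thm:regret}
Assume A$(r,\zeta)$, with arbitrary menus and with $r,\zeta,T$ known. Suppose that tenants are served in round-robin order, or that the $i_t$ are independent draws from an unknown distribution on $[n]$. Then shared elimination satisfies
\[
\E\,\Reg_T\le L^{O(1)}\Big(\sqrt{(r^2n+r^3K)\,T}+r\zeta T\Big).
\]
Under round robin it also satisfies
\[
\E\,R_T\le c^*n\,L^{O(1)}\Big(\sqrt{(r^2n+r^3K)\,T}+r\zeta T\Big).
\]
The exponent of $L$ is an absolute constant.
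\end{theorem}

\subsection{Unknown Kernels}

Let $\Sigma$ be a positive semidefinite $K\times K$ matrix with $\Sigma_{kk}\le1$. Its \emph{information gain} $\gamma_T$ is the maximum of $\frac12\log\det(I+\Sigma_{JJ})$ over lists $J$ of at most $T$ models, with repetitions allowed~\cite{srinivas}. Write $\Sigma_{kl}=\ip{\phi_k}{\phi_l}$.

\begin{corollary}\label{cor:kernel}
Suppose that $X_{ik}=\ip{w_i}{\phi_k}$, where either
\begin{enumerate}
\item[(a)] $\|w_i\|\le1$ for every $i$; or
\item[(b)] each $w_i$ is standard Gaussian, with arbitrary dependence between tenants.
\end{enumerate}
Let the algorithm know $T$ and an integer $r\ge\max\{1,3\gamma_T\}$, and nothing else about $\Sigma$. Under either service order of Theorem~\ref{thm:regret}, it can achieve $\E\,\Reg_T\le L^{O(1)}\sqrt{DT}$. Under round robin, it also achieves $\E\,R_T\le c^*nL^{O(1)}\sqrt{DT}$.
\end{corollary}

Case (b) contains the Gaussian model of~\cite{easeml} with a common kernel. If $\gamma_T$ is polylogarithmic and $n\ge K$, the bound on $R_T$ is $\tilde O(c^*n^{3/2}\sqrt T)$. Up to logarithms, this is the rate that~\cite{easeml} obtains with the kernel given.

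\subsection{A Lower Bound}

A standard argument shows that the dependence on $n$, $K$ and $T$ is optimal, even when the provider chooses whom to serve.

\begin{theorem}\label{thm:lower}
Let $2\le r\le\min\{n,K\}$, with full menus, unit costs and standard Gaussian noise. For every scheduler there is a matrix in $[0,1]^{n\times K}$ of rank at most $r$ with
\[
\E\,R_T\ge c\,n\min\big\{T,\sqrt{r(n+K)T}\big\},
\]
where $c>0$ is absolute. Under uniform independent arrivals, the same bound without the factor $n$ holds for $\E\,\Reg_T$.
\end{theorem}

\subsection{Discussion on Limitations}\label{sec:limits}

\textsc{Learn} enumerates $\exp(\tilde O(r^3n'K'/M))$ guesses, which is exponential on sparse pieces. We do not know whether a polynomial-time algorithm can achieve the same regret. The upper and lower bounds differ by a factor of up to $r$, and we have not tried to reduce the power of $L$. Costs enter only through $c^*$. Finally, the proof needs tenants of similar frequency to be served over the same period. It does not cover adversarial service orders, such as finishing one tenant before starting the next.

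\section{Related Work}\label{sec:related}

\paragraph*{Multi-tenant and Meta Bayesian Optimization}
Li et al.~\cite{easeml} introduced the problem and the regret $R_T$. Yu et al.~\cite{yu} treat several devices and expected improvement, also with a given prior. Wang, Kim and Kaelbling~\cite{wang} estimate a Gaussian prior from offline evaluations of independent tasks. Here there are no offline data, and every evaluation counts toward the regret.

\paragraph*{Low-Rank Bandits}
Jain and Pal~\cite{jain} obtain $\sqrt T$ regret for rank one. Lee et al.~\cite{lee} obtain $\tilde O(\sqrt{r^3(n+K)T})$ when the matrix has only $r$ distinct rows, and Pal et al.~\cite{pal} study a related cluster model. For general rank $r$, the bound in~\cite{lee} is $\tilde O((n+K)^{1/(3r+2)}T^{(3r+1)/(3r+2)})$. Theorem~\ref{thm:regret} attains their clustered rate for every bounded matrix of rank $r$. Theorem~\ref{thm:lower} uses clustered instances of the kind they study.

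Jedra et al.~\cite{jedra} give an efficient algorithm with regret $\tilde O(r^{5/4}(n+K)^{3/4}\sqrt T)$ for nearly square, incoherent, well-conditioned matrices and nearly uniform arrivals. Duong, Wang and Zhang~\cite{duong} dispense with task diversity in a different setting, where tasks come one after another and action sets are ellipsoids.

\paragraph*{Matrix Completion}
Anchor rows and columns give entrywise guarantees in~\cite{shah,stojanovic}. Those methods sample whole rows and columns, which our menus forbid. Hazan et al.~\cite{hazan} allow abstention under arbitrary sampling distributions, and control the average error on the completed entries.

\paragraph*{Techniques}
Guessing the hidden labels of a small vertex sample is familiar from property testing~\cite{ggr}. Using a short description to confine an unknown set to a smaller one is the idea behind graph containers~\cite{kw}. Our leave-one-out estimates follow the analysis of uniform row sampling by Cohen et al.~\cite{cohen}. We also use prediction with abstention~\cite{kwik}, resampling of mistakes as in boosting~\cite{schapire}, and successive elimination~\cite{evendar}. The new step is to draw anchors from the current mistakes and combine them with test~\eqref{eq:test}. This certifies individual entries without guessing their models' vectors.

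\section{Conclusion}

Under round robin or independent arrivals, a provider does not need a kernel or complete logs to benefit from low-rank structure among its tenants. Given a bound on the rank or the information gain, it can learn the structure from the runs it performs for them. The regret then grows as $\sqrt{(n+K)T}$, up to logarithms and a polynomial in that bound. Achieving this with efficient computation remains open.

\begin{thebibliography}{99}\small
\bibitem{ak} B.~Awerbuch and R.~Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In \emph{STOC}, 2004.
\bibitem{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.
\bibitem{duong} T.~Duong, Z.~Wang, and C.~Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. In \emph{NeurIPS}, 2024.
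\bibitem{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem{ggr} O.~Goldreich, S.~Goldwasser, and D.~Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 45(4), 1998.
\bibitem{hazan} E.~Hazan, A.~T. Kalai, V.~Kanade, C.~Mohri, and Y.~J. Sun. Partial matrix completion. In \emph{NeurIPS}, 2023.
\bibitem{jain} P.~Jain and S.~Pal. Online low rank matrix completion. In \emph{ICLR}, 2023.
\bibitem{jedra} Y.~Jedra, W.~R\'eveillard, S.~Stojanovic, and A.~Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. In \emph{ICML}, 2024. arXiv:2402.15739.
\bibitem{kw} D.~J. Kleitman and K.~J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.}, 41, 1982.
\bibitem{lee} C.-W. Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore, and C.~Szepesv\'ari. Context-lumpable stochastic bandits. In \emph{NeurIPS}, 2023.
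\bibitem{kwik} L.~Li, M.~L. Littman, and T.~J. Walsh. Knows what it knows: A framework for self-aware learning. In \emph{ICML}, 2008.
\bibitem{easeml} T.~Li, J.~Zhong, J.~Liu, W.~Wu, and C.~Zhang. Ease.ml: Towards multi-tenant resource sharing for machine learning workloads. arXiv:1708.07308, 2017.
\bibitem{pal} S.~Pal, A.~S. Suggala, K.~Shanmugam, and P.~Jain. Optimal algorithms for latent bandits with cluster structure. In \emph{AISTATS}, 2023.
\bibitem{schapire} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.
\bibitem{shah} D.~Shah, D.~Song, Z.~Xu, and Y.~Yang. Sample efficient reinforcement learning via low-rank matrix estimation. In \emph{NeurIPS}, 2020.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In \emph{ICML}, 2010.
\bibitem{stojanovic} S.~Stojanovic, Y.~Jedra, and A.~Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. arXiv:2410.23434, 2024.
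\bibitem{wang} Z.~Wang, B.~Kim, and L.~P. Kaelbling. Regret bounds for meta Bayesian optimization with an unknown Gaussian process prior. In \emph{NeurIPS}, 2018.
\bibitem{yu} C.~Yu, B.~Karla\v{s}, J.~Zhong, C.~Zhang, and J.~Liu. AutoML from service provider's perspective: Multi-device, multi-tenant model selection with GP-EI. arXiv:1803.06561, 2018.
\end{thebibliography}

\appendix
\section{Proofs}

Until the end of the proof of Theorem~\ref{thm:complete}, we work under its hypotheses and use three conventions.

First, an event is \emph{negligible} if its probability, given the past, is at most $nKL^{O(1)}e^{-\Omega(L)}$. We discard $L^{O(1)}$ such events, so their total probability is at most $\delta$ when $C$ is large. By the Chernoff bound, a sum of independent indicators with mean $\mu$ reaches a level $t\ge6\mu$ with probability at most $2^{-t}$.

Second, a reading deviates from its mean by more than $\sigma$ with probability at most $2e^{-L}$. We regard all reference readings as drawn in advance, condition on them, and assume that $|y_e^\circ-X_e|\le\sigma$ for every $e$. All other readings are independent of them.

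Third, $\zeta\le\sigma/\sqrt Q$ when $C$ is large. Round the coordinates of every $v_k$ toward zero to get a point of $\Gamma$. This changes each $\ip{u_i}{v_k}$ by at most $\sigma/\sqrt Q$. We may therefore assume that
\begin{equation}\label{eq:bias}
v_k\in\Gamma,\qquad |X_{ik}-\ip{u_i}{v_k}|\le2\sigma/\sqrt Q\quad\text{on }E .
\end{equation}

\begin{lemma}\label{lem:learn}
Let $H$ be a piece and $\nu$ a distribution on $H$. Outside a negligible event, \textsc{Learn}$(H,\nu)$ returns a predictor that abstains on at most $5\beta M$ pairs and errs with $\nu$-probability at most $6\beta$. Apart from reference readings, it then takes at most $L^{O(1)}r^2(1+K'/n')$ readings from each tenant.
\end{lemma}

\begin{proof}
In Steps 1--4 we consider one trial and the correct guess $g_a=v_{k_a}$. Define $V_i$ by the same formula for crowded tenants too, and put $\ell_{ik}=v_k^\top V_i^{-1}v_k$. Call model $k$ \emph{sound} if $\sum_{i\in I_k}\ell_{ik}\le1$.

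\smallskip\noindent\emph{Step 1: most models are sound under $\nu$.}
Let $k=k_{m+1}$ be the model of one more independent draw from $\nu$. Fix a tenant $i$, and define $V_i^+$ like $V_i$, using all $m+1$ draws. The variables
\[
\mathbf 1\{(i,k_a)\in H\}\,v_{k_a}^\top(V_i^+)^{-1}v_{k_a},\qquad a=1,\dots,m+1,
\]
are exchangeable, and their sum is at most $r$. By the Sherman--Morrison formula, the last one equals $\mathbf 1\{(i,k)\in H\}\,\ell_{ik}/(1+\ell_{ik})$. Since $\min\{1,\ell\}\le2\ell/(1+\ell)$,
\[
\E\sum_{i:(i,k)\in H}\min\{1,\ell_{ik}\}\le\frac{2rn'}{m}.
\]
Given the anchors, each pair is a helper with probability at most $q$. An unsound model has $\sum_{i\in I_k}\min\{1,\ell_{ik}\}\ge1$. So the expected $\nu$-mass of the pairs with an unsound model is at most $2qrn'/m\le\beta$.

\smallskip\noindent\emph{Step 2: there are few abstentions.}
Since $M\le n'K'$, we have $m\le9r^2n'K'/(\beta^2M)$. Also $\sum_i|N_i|\le m\kappa M/K'$. Hence the number of pairs with a crowded tenant is at most
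\[
\frac{m\kappa M}{K'Q}\cdot\frac{\kappa M}{n'}\le\beta M .
\]
If $q=1$, there are no other abstentions. Otherwise, condition on the anchors and their readings, which fixes every $W_i$.

Consider a pair $(i,k)\in H$ with $i$ uncrowded. Let $G_k^{-i}$ be $G_k$ with the term of tenant $i$, if present, removed. Call the pair \emph{outlying} if $\tr((G_k^{-i})^{-1}W_i)>1$. This event is independent of whether the pair is a helper, and every remaining abstention is on an outlying pair.

For an outlying helper, let $\mu_1,\dots,\mu_{2r}\ge0$ be the eigenvalues of $(G_k^{-i})^{-1}W_i$. Then
\[
\tr(G_k^{-1}W_i)=\sum_p\frac{\mu_p}{1+\mu_p}\ge\frac{\sum_p\mu_p}{1+\sum_p\mu_p}>\frac12 .
\]
On the other hand, $\sum_{i\in I_k}\tr(G_k^{-1}W_i)\le2r$. So each model has at most $4r$ outlying helpers. By independence, the expected number of outlying pairs is at most $4rK'/q=\beta M$.

\smallskip\noindent\emph{Step 3: the tenants' estimates.}
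Condition on the anchors, and let $i$ be uncrowded. Write $y_{ia}=\ip{u_i}{v_{k_a}}+b_a+\xi_a$, where $|b_a|\le2\sigma/\sqrt Q$ and $\xi_a$ is the noise of the reading. For a model $k$, put $\omega_a=v_k^\top V_i^{-1}v_{k_a}$. Then $\sum_{a\in N_i}\omega_a^2\le\ell_{ik}$, and
\[
\ip{\hat u_i-u_i}{v_k}=-\frac{\sigma^2}{r}v_k^\top V_i^{-1}u_i+\sum_{a\in N_i}\omega_ab_a+\sum_{a\in N_i}\omega_a\xi_a .
\]
We bound the three terms in absolute value. The first is at most $\sigma\sqrt{\ell_{ik}}$, because $V_i\succeq(\sigma^2/r)I$ and $\|u_i\|^2\le r$. The second is at most $2\sigma\sqrt{\ell_{ik}}$, because $|N_i|\le Q$. The third is sub-Gaussian with variance proxy at most $\sigma^2\ell_{ik}/(2L)$. Thus, outside a negligible event,
\begin{equation}\label{eq:row}
|\ip{\hat u_i-u_i}{v_k}|\le4\sigma\sqrt{\ell_{ik}}\qquad\text{for all uncrowded $i$ and all $k$.}
\end{equation}

\smallskip\noindent\emph{Step 4: there are no errors on sound models.}
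The mean of $|I_k|$ is at most $4\kappa r/\beta\le S/6$. So, outside a negligible event, $|I_k|\le S$ for all $k$, and $|\bar y_{ik}-X_{ik}|\le\sigma/\sqrt S$ for all helpers. In particular, the predictor does not err on helpers. By \eqref{eq:bias}, \eqref{eq:row} and $S\le Q$, every helper satisfies
\[
|\bar y_{ik}-\ip{\hat u_i}{v_k}|\le3\sigma/\sqrt S+4\sigma\sqrt{\ell_{ik}} .
\]
If $k$ is sound, these residuals have Euclidean norm at most $7\sigma$ over $i\in I_k$. Therefore $J_k(v_k)\le50$.

Now let $k$ be sound and let $(i,k)$ pass test~\eqref{eq:test}, so that $W_i\preceq G_k$. The upper diagonal blocks give
\[
\ell_{ik}\le\frac{\|v_k\|^2}{r}+\sum_{i'\in I_k}\ell_{i'k}\le2 .
\]
The lower diagonal block of $G_k$ is the matrix of the quadratic part of $J_k$. Hence
\[
\ip{\hat u_i}{v_k-\hat v_k}^2/\sigma^2\le J_k(v_k)-J_k(\hat v_k)\le50 .
\]
Combining these two bounds with \eqref{eq:bias} and \eqref{eq:row},
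\[
|\ip{\hat u_i}{\hat v_k}-X_{ik}|\le(\sqrt{50}+4\sqrt2+1)\,\sigma<14\sigma .
\]
The prediction is therefore within $\tau=15\sigma$ of the reference reading.

\smallskip\noindent\emph{Step 5: selection and cost.}
By Steps 1 and 2 and Markov's inequality, with probability at least $1/2$ a trial has unsound mass at most $4\beta$ and at most $5\beta M$ abstentions. One of the $L$ trials has both properties, except with probability $2^{-L}$. By Step 4, some kept predictor then has $\nu$-error at most $4\beta$.

There are $L|\Gamma|^m=e^{O(mrL)}$ predictors, all determined before the final sample is drawn. By Hoeffding's inequality, outside a negligible event, that sample estimates all their $\nu$-errors within $\beta$. So the returned predictor has $\nu$-error at most $6\beta$.

In each trial, a tenant supplies at most $Q$ anchor readings. Her expected number of helpers is at most $4\kappa rK'/(\beta n')$. Outside a negligible event she has at most $24\kappa rK'/(\beta n')+L$ of them, and each costs $S$ readings. Summing over the trials gives the stated cost.
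\end{proof}

\paragraph*{Proof of Theorem \ref{thm:complete}}
\begin{proof}
\emph{Pieces exist.} Divide the tenants that occur in $F$ into dyadic classes by their degree in $F$, and do the same for the models. There are at most $L$ classes on each side. So some pair of classes, of sizes $n'$ and $K'$, spans $M\ge|F|/L^2$ pairs. If the tenants' degrees lie in $[d,2d)$, then $n'd\le|F|$, and hence $2d\le\kappa M/n'$. The same holds for the models. These pairs therefore form a piece.

\smallskip\noindent\emph{One piece.}
We claim that each iteration of the \textbf{while} loop ends with $|A|\ge M/2$ and spoils at most $j_0$ tenants. This is clear if $n'\le j_0$, so suppose that $n'>j_0$.

Given which draws of line 10 fall in $Y$, those draws are independent and uniform on $Y$. Thus Lemma~\ref{lem:learn} applies to each call, conditionally on the past. Each predictor abstains on at most $5\beta M$ pairs and errs on at most $12\beta M$ pairs. A pair on which no predictor abstains or errs stays in $A$, since all its predictions are within $2\tau$ of each other. There are at most $L$ predictors, so $|A|\ge(1-17\beta L)M=M/2$.

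If $e\in Y$ survives line 13, then $|P_e-y_e^\circ|>3\tau-2\tau$, so $P$ errs on $e$. This happens on at most a fraction $12\beta\le1/2$ of $Y$. If all $L-1$ iterations are completed, $Y$ is therefore empty.

If $|Y|\ge j_0$, the expected number of draws in $Y$ is at least $2z$. Leaving the loop at line 11 then has probability at most $e^{-z/4}$, which is negligible. So, however the loop ends, $|Y|<j_0$. Every $e\in A\setminus Y$ has $|\hat X_e-X_e|\le3\tau+\sigma=\alpha$. This proves the claim.

\smallskip\noindent\emph{All pieces.}
Each iteration multiplies $|F|$ by at most $1-1/(2L^2)$. So there are at most $2L^3$ iterations, and at most $2L^3j_0=j$ spoiled tenants. The number of batches is $L^{O(1)}$.

It remains to bound the load on one tenant. Readings are taken only when $n'>j_0$. By Lemma~\ref{lem:learn}, a call to \textsc{Learn} then takes at most $L^{O(1)}r^2(1+K/j)$ of her readings, apart from reference readings.

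Reference readings are taken only at uniform draws from $H$. A piece satisfies $n'\le\kappa M$, so $j_0<\kappa M$, and each batch has $O(\kappa zM/j_0)$ such draws. A draw hits a given tenant with probability at most $\kappa/n'$. By \eqref{eq:z}, the expected number of hits is
\[
O\Big(\frac{\kappa^2zM}{j_0n'}\Big)\le L^{O(1)}\frac{r^3K}{j}.
\]
Outside a negligible event, the actual number is at most six times this bound plus $L$. Finally, a reading costs $O(L/\alpha^2)$ runs. So, outside negligible events, the algorithm does not stop early. Its stopping rule enforces the limits in all cases.
\end{proof}

\paragraph*{Proof of Theorem \ref{thm:regret}}
\begin{proof}
For an interval $U$ of rounds, let $T_i(U)$ be the number of turns of tenant $i$ in $U$. Call a sequence of at most $T$ turns \emph{balanced} if
\begin{equation}\label{eq:balanced}
T_i(U)\le100\,(T_{i'}(U)+L)\qquad\text{for all $i$, $i'$ and $U$.}
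\end{equation}
Round robin is balanced.

\smallskip\noindent\emph{A fixed balanced sequence.}
If $\epsilon>1/2$, the bound follows from $\Reg_T\le2T$. Otherwise $n\le D\le T$ and $s^*\le L$. Since $\alpha_s\ge\epsilon\ge T^{-1/2}$, Theorem~\ref{thm:complete} applies to every level $s$ with $\delta=1/T$. If the sequence ends early, continue the calls fictitiously for the analysis. Failures contribute $O(L)$ to the expected regret, so assume that none occurs.

Let $s_i$ be the first level at which tenant $i$ is spoiled. If there is none, put $s_i=\infty$ and $\alpha_\infty=0$. Treat line 7 as level $s^*+1$, with $\alpha_{s^*+1}=2^{-s^*-1}\le\epsilon$.

By induction on $s\le s_i$, the set $F_s$ contains a best pair of tenant $i$, and all her pairs in $F_s$ have gap at most $8\alpha_s$. Indeed, this holds for $s=1$. Estimates within $\alpha_s$ retain a best pair, and they retain only pairs of gap at most $4\alpha_s=8\alpha_{s+1}$. Since the sets $F_s$ decrease, every run of tenant $i$ at any level $s$ has gap at most
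\begin{equation}\label{eq:gap}
8\alpha_s+8\alpha_{s_i}.
\end{equation}

We first sum the first term. Let $B_s$ be the bound of Theorem~\ref{thm:complete} on a tenant's requests in one batch of level $s$. A batch ends as soon as its requests have been served. So some tenant has at most $B_s$ turns in it, even if the batch is unfinished. By \eqref{eq:balanced}, the batch lasts at most $100n(B_s+L)$ rounds. The first term of \eqref{eq:gap} therefore contributes at most
\[
L^{O(1)}\sum_{s\le s^*}\alpha_s\cdot\frac n{\alpha_s^2}\Big(r^2+\frac{r^3K\alpha_s}{\epsilon n}\Big)+8\epsilon T
\le L^{O(1)}\frac D\epsilon+8\epsilon T .
\]
By \eqref{eq:balanced} again, each tenant has at most $100(T/n+L)$ turns in total. So the second term contributes at most
\[
\sum_{s\le s^*}j_s\cdot8\alpha_s\cdot100\,(T/n+L)=O(L^2\epsilon T).
\]
Since $D/\epsilon\le\sqrt{DT}$ and $\epsilon T\le\sqrt{DT}+rL^C\zeta T$, the bound on $\E\,\Reg_T$ follows.

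\smallskip\noindent\emph{Multi-tenant regret.}
Under round robin, a run remains its tenant's latest for at most $n$ rounds. Each tenant waits at most $\min\{n,T\}\le\sqrt{nT}$ rounds for her first run. Hence $R_T\le c^*n(\Reg_T+2\sqrt{nT})$.

\smallskip\noindent\emph{Independent arrivals.}
Let $\rho_i$ be the arrival probabilities. By the Chernoff bound and a union bound, with probability at least $1-1/T$,
\begin{equation}\label{eq:counts}
\rho_i|U|/2-L\le T_i(U)\le2\rho_i|U|+L\qquad\text{for all $i$ and $U$.}
\end{equation}
Condition on an arrival sequence with this property. Play arbitrarily in round $1$, and divide the other rounds into epochs $(t,2t]$ for $t=1,2,4,\dots$. At the start of an epoch, let $h_i=T_i([1,t])$.

A tenant with $h_i<2L$ plays arbitrarily during the epoch. By \eqref{eq:counts}, she has at most $13L$ turns in it. Over all epochs, such turns cost $O(\min\{T,nL^2\})=O(L\sqrt{nT})$.

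Every other tenant has $h_i/4\le\rho_it\le3h_i$. Group these tenants into dyadic classes by $h_i$. Within a class, the $\rho_i$ differ by a factor of at most $24$. So \eqref{eq:counts} gives
\[
T_i(U)\le48\rho_{i'}|U|+L\le96\,(T_{i'}(U)+L)+L ,
\]
and the turns of the class form a balanced sequence. For each class and epoch, run a fresh copy of Algorithm~\ref{alg:elim} with the same $T$ and $L$. There are $O(L^2)$ copies, and each obeys the bound already proved.
\end{proof}

\paragraph*{Proof of Corollary \ref{cor:kernel}}
\begin{proof}
If $r>T$, the claims follow by bounding each gap by $2\max|X_{ik}|$. So let $r\le T$.

Select models one at a time, as long as some $\phi_k$ has squared distance more than $2r/T$ from the span of those already selected. Suppose that this produces a list $J$ of $r$ models, and put $N=\lfloor T/r\rfloor\ge T/(2r)$. Each successive Schur complement of $I+N\Sigma_{JJ}$ is at least $1$ plus $N$ times the corresponding squared distance, so it exceeds $2$. Repeating each model $N$ times gives
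\[
\gamma_T\ge\tfrac12\log\det(I+N\Sigma_{JJ})>\tfrac r2\log2>\tfrac r3,
\]
a contradiction. Hence some subspace of dimension less than $r$ is within $\zeta=\sqrt{2r/T}$ of every $\phi_k$. Project $w_i$ and $\phi_k$ onto it, and let $u_i$ and $v_k$ be their coordinates in an orthonormal basis, padded with zeros.

In case (a), these vectors witness A$(r,\zeta)$. Since $r\zeta T=\sqrt{2r^3T}\le\sqrt{2DT}$, Theorem~\ref{thm:regret} gives the claims.

In case (b), each $X_{ik}$, each coordinate of $u_i$, and each $(X_{ik}-\ip{u_i}{v_k})/\zeta$ is a centered Gaussian of variance at most $1$. All of them are at most $\sqrt{2L}$ in absolute value, except with probability $2n(2K+r)e^{-L}$. This union bound needs no independence. On that event, $X/\sqrt{2L}$ satisfies A$(r,\zeta)$, so we run the algorithm on observations divided by $\sqrt{2L}$. Off that event, we use $\Reg_T\le2T\max|X_{ik}|$ and $R_T\le2c^*nT\max|X_{ik}|$. By the Cauchy--Schwarz inequality and $\E\max X_{ik}^2\le nK$, these contribute $O(1)$ and $O(c^*)$, respectively.
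\end{proof}

\paragraph*{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Take $(G,K_0)=(n,r)$ or $(r,K)$, whichever has the larger product. Form $G$ groups of $\lfloor n/G\rfloor$ tenants, which together contain at least $n/2$ tenants. Give each group $g$ an independent uniform model $k_g\in[K_0]$. Its members have quality
\[
\Delta=\min\big\{1,\sqrt{GK_0/(128T)}\big\}
\]
on that model, and all other entries are $0$. The rank is at most $\min\{G,K_0\}=r$.

Fix a round $t$. Let $f_g(k)$ be the fraction of group $g$ whose latest model at round $t$ is $k$. Let $Z_g(k)=f_g(k)$ if the group has had at most $8T/G$ runs by then, and $Z_g(k)=0$ otherwise. This variable is determined by the history stopped just before the group exceeds that number of runs.

Fix the models of the other groups. Let $\bP_k$ be the law of the stopped history when $k_g=k$, and let $\bP_0$ be its law when the rows of group $g$ are zero. Then
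\[
\sum_k\mathrm{KL}(\bP_0\|\bP_k)\le\frac{\Delta^2}2\cdot\frac{8T}G,\qquad\sum_k\E_0Z_g(k)\le1 .
\]
By Pinsker's and Jensen's inequalities,
\[
\E\,Z_g(k_g)\le\frac1{K_0}+\Delta\sqrt{\frac{2T}{GK_0}}\le\frac58 .
\]
At most $G/8$ groups have more than $8T/G$ runs. So the average of $\E f_g(k_g)$ over the groups is at most $3/4$, and round $t$ contributes at least $n\Delta/8$ to $\E R_T$. Summing over $t$ and using $GK_0\ge r(n+K)/2$ proves the first claim.

For uniform arrivals, use the history before round $t$. Let $f_g(k)$ be the conditional probability of running $k$ in round $t$, given that history and that a member of group $g$ arrives. The same argument shows that round $t$ contributes at least $\Delta/8$ to $\E\,\Reg_T$.
\end{proof}

\end{document}
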